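\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

\title{The last-iterate convergence rate of the ADMM algorithm\\ with monotone variable metrics}
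\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The proximal ADMM algorithm converges weakly when its metrics decrease in the Loewner order. We show that the last-iterate rate $O(1/\sqrt k)$, known for constant metrics, fails in this setting, and we find the rate that replaces it. Let $\Lambda_n$ be the product of the $n$ largest eigenvalues of the initial metric relative to the limiting one. Then the squared KKT residual of the $k$-th iterate is at most a constant multiple of $\min_{n\le\sqrt k}\Lambda_n/n^2$. This bound holds for variable metric forward-backward splitting in general, where it is optimal for every spectrum up to a factor $k^{o(1)}$. For ADMM on convex problems, the rate $O(1/\sqrt k)$ is guaranteed exactly under the trace class condition $\sup_n\Lambda_n<+\infty$. In $\R^d$, with metrics varying by a factor $\kappa$, the worst squared residual has order $\min\{1,\kappa^d/k\}$. For increasing metrics, the same trace class condition decides whether convergence is guaranteed at all.

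\section{Introduction}\label{sec1}

Let $\cH$ and $\cG$ be real Hilbert spaces. We are concerned with the optimization problem
\begin{equation}\label{prim}
\inf_{x\in\cH}\{f(x)+h(x)+g(Ax)\}.
\end{equation}
The functions $f$ and $g$ are proper, convex and lower semicontinuous, $h$ is convex with an $L$-Lipschitz gradient, and $A:\cH\to\cG$ is linear and bounded. We assume throughout that the Lagrangian $l(x,z,y)=f(x)+h(x)+g(z)+\ip{y,Ax-z}$ has a saddle point $(x^*,z^*,y^*)$. The saddle points are the zeros of the KKT residual, given by
$$\res(x,z,y)^2:=\dist\big(-\nabla h(x)-A^*y,\partial f(x)\big)^2+\dist\big(y,\partial g(z)\big)^2+\|Ax-z\|^2.$$
For bounded self-adjoint operators, $\succcurlyeq$ is the Loewner order and $\|u\|_M^2:=\ip{u,Mu}$. Banert, Bo\c t and Csetnek \cite{bbc} proposed the following variable metric version of the alternating direction method of multipliers (ADMM).

\begin{algorithm}\label{alg}
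Given $c>0$, operators $M_1^k,M_2^k\succcurlyeq0$ and a point $(x^0,z^0,y^0)$, set for $k\ge0$
\begin{align*}
x^{k+1}&\in\argmin_{x\in\cH}\Big\{f(x)+\ip{x,\nabla h(x^k)}+\frac c2\|Ax-z^k+c^{-1}y^k\|^2+\frac12\|x-x^k\|^2_{M_1^k}\Big\},\\
z^{k+1}&=\argmin_{z\in\cG}\Big\{g(z)+\frac c2\|Ax^{k+1}-z+c^{-1}y^k\|^2+\frac12\|z-z^k\|^2_{M_2^k}\Big\},\\
y^{k+1}&=y^k+c(Ax^{k+1}-z^{k+1}).
\end{align*}
\end{algorithm}

For $h=0$ and constant metrics, Shefi and Teboulle \cite{st} stated that $\|Ax^k-z^k\|=O(1/\sqrt k)$, and the first part of \cite{bbc} repairs their proof. Related estimates are due to He and Yuan \cite{hy} and to Davis and Yin \cite{dy}. The order $1/\sqrt k$ is optimal for the residuals of the proximal point method \cite{gy} and of ADMM \cite{csyzz}. The upper bounds follow a pattern that goes back to Br\'ezis and Lions \cite{bl}: the squared step lengths are summable and they decrease.

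The second part of \cite{bbc} allows metrics with $M_i^k\succcurlyeq M_i^{k+1}$, in the spirit of Combettes and V\~u \cite{cv1,cv2}. It establishes weak convergence and an ergodic rate, but no rate for the last iterate. Similarly, Davis \cite{davis} obtains ergodic rates for variable metrics and nonergodic rates for a fixed one. Gon\c calves, Alves and Melo \cite{gam} bound the best of the first $k$ residuals for metrics of summable variation. The difficulty is that residuals are measured in the dual norms, which grow when the metrics decrease. Moreover, a decreasing sequence of operators need not have summable variation in norm.

It turns out that the last iterate is governed by the spectrum of the total change of the metric. Throughout the paper $\lambda_1\ge\lambda_2\ge\dots\ge1$ is a given sequence, which plays the role of the eigenvalues of the initial metric relative to the limiting one. We put $\Lambda_0:=1$ and
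\begin{equation}\label{theta}
\Lambda_n:=\lambda_1\cdots\lambda_n,\qquad \Lambda_\infty:=\sup_n\Lambda_n,\qquad \Theta_q(k):=\min_{1\le n\le k^{1/q}}\frac{\Lambda_n}{n^q}.
\end{equation}
Our results are as follows:

$\bullet$ the squared residual of the $k$-th iterate is $O(\Theta_2(k))$, with a constant independent of the dimension. This holds for Algorithm \ref{alg} and for variable metric forward-backward splitting (Section \ref{sec2});

$\bullet$ for every $q>4$, the quantity $\|Ax^k-z^k\|^2$ in Algorithm \ref{alg} can be as large as a multiple of $\Theta_q(k)$. This gives the exact worst-case order in $\R^d$. It also shows that $\Lambda_\infty<+\infty$ is necessary for the rate $O(1/\sqrt k)$, and that the hypotheses of \cite{bbc} imply no last-iterate rate (Section \ref{sec31});

$\bullet$ for bounded increasing metrics, convergence is guaranteed if and only if $\Lambda_\infty<+\infty$ (Section \ref{sec32});

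$\bullet$ for monotone inclusions the lower bound holds for every $q>2$, so that the worst case is $k^{o(1)}\Theta_2(k)$. For example, if $\Lambda_n=(n+1)^a$, the worst residual is $k^{-(2-a)/4+o(1)}$ for $0<a<2$ and does not tend to zero for $a>2$ (Section \ref{sec4}).

For Algorithm \ref{alg} restricted to convex problems, we locate the critical value of $a$ only within the interval $[2,4]$.

\section{A last-iterate rate for decreasing metrics}\label{sec2}

We use the following hypothesis on Algorithm \ref{alg}.
\begin{itemize}
\item[(A)] The sequences $(M_1^k)$ and $(M_2^k)$ are bounded. There is $\alpha>0$ such that $M_1^k\succcurlyeq(\frac L2+\alpha)\id$ for all $k$, and either $M_2^k=0$ for all $k$ or $M_2^k\succcurlyeq\alpha\id$ for all $k$.
\end{itemize}
The condition on $M_1^k$ is Assumption (I) of \cite{bbc}. We write $M^k:=\diag(M_1^k,M_2^k)$, or $M^k:=M_1^k$ if the operators $M_2^k$ vanish.

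From now on a \emph{metric} is a bounded self-adjoint operator that dominates a positive multiple of the identity. Let $W\succcurlyeq W'$ be metrics. For a finite dimensional subspace $V$, let $\det_V(W,W')$ be the quotient of the Gram determinants of a basis of $V$ with respect to $W$ and to $W'$. Define the truncated determinant
$$D_n(W,W'):=\sup\{{\det}_V(W,W'):\dim V\le n\}.$$
It is increasing in $W$ and decreasing in $W'$, and $D_n(W,W'')\le D_n(W,W')D_n(W',W'')$.

By the max-min principle, $D_n(W,W')$ is the product of the first $n$ max-min values of $X^*X$, where $X=W^{1/2}W'^{-1/2}$ and values beyond the dimension count as $1$. Since $X^*X$ and $XX^*$ are unitarily equivalent,
\begin{equation}\label{inv}
D_n(W'^{-1},W^{-1})=D_n(W,W').
\end{equation}
The number $\sup_nD_n(W,W')$ is finite exactly when $W-W'$ is of trace class, and it is then the Fredholm determinant of $W'^{-1}W$ (see \cite{simon}).

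We call a monotone sequence of metrics \emph{$\Lambda$-controlled} if $D_n(W,W')\le\Lambda_n$ for all $n$ and any two of its members $W\succcurlyeq W'$. This implies $W\preccurlyeq\lambda_1W'$. Under (A), every monotone sequence $(M^k)$ is $\Lambda$-controlled, with $\Lambda_n$ the truncated determinants formed from $M^0$ and the strong limit of $(M^k)$.

\subsection{A forward-backward formulation}

It is convenient to work in the following general setting.

\begin{problem}\label{pb}
Let $\cK$ be a real Hilbert space, $B:\cK\rightrightarrows\cK$ a monotone operator, $Q:\cK\to\cK$, and $u^*$ a zero of $B+Q$. Let $W_k$ be metrics on $\cK$, $U_k:=W_k^{-1}$, and let $\gamma\in(0,1)$ satisfy
\begin{equation}\label{coco}
2(1-\gamma)\ip{Qu-Qu',u-u'}\ge\|Qu-Qu'\|^2_{U_k}\quad\forall u,u'\in\cK\ \forall k\ge0.
\end{equation}
For a sequence $(u^k)_{k\ge0}$ with
\begin{equation}\label{fb}
W_k(u^k-u^{k+1})-Qu^k\in Bu^{k+1}\quad\forall k\ge0,
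\end{equation}
the task is to estimate $\Delta_k:=\|u^{k+1}-u^k\|^2_{W_k}$.
\end{problem}

Reformulations of the next kind are known; see \cite{bs,syzz} and, for $M_2^k=0$, \cite{bbc,condat}.

\begin{lemma}\label{lift}
Assume (A), and let $(x^k,z^k,y^k)$ be generated by Algorithm \ref{alg}. Put
$$s^k:=y^k+cAx^{k+1},\qquad u^k:=(x^{k+1},z^k,s^k),\qquad W_k:=\diag(M_1^{k+1},M_2^k,c^{-1}\id),$$
omitting the middle component if the operators $M_2^k$ vanish. These data form an instance of Problem \ref{pb} with $u^*=(x^*,z^*,y^*+cAx^*)$ and $\gamma=\alpha/(L+2\alpha)$. Moreover,
\begin{equation}\label{resdelta}
\res(x^{k+1},z^{k+1},y^{k+1})^2\le C(\Delta_k+\Delta_{k-1})\quad\forall k\ge1,
\end{equation}
where $C$ depends only on $c$, $\alpha$ and upper bounds for $L$, $\|A\|$ and $\|M^k\|$.
\end{lemma}

\begin{proof}
The two minimization steps mean that
\begin{align}
-\nabla h(x^k)-A^*(s^k-cz^k)+M_1^k(x^k-x^{k+1})&\in\partial f(x^{k+1}),\label{of}\\
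y^{k+1}+M_2^k(z^k-z^{k+1})&\in\partial g(z^{k+1}).\label{og}
\end{align}
We also have $y^{k+1}=s^k-cz^{k+1}=s^{k+1}-cAx^{k+2}$, hence
\begin{equation}\label{os}
c^{-1}(s^k-s^{k+1})=z^{k+1}-Ax^{k+2}.
\end{equation}
Relation \eqref{of} for the index $k+1$, together with \eqref{og} and \eqref{os}, is \eqref{fb} for
$$B(x,z,s):=\big(\partial f(x)+A^*(s-cz)\big)\times\big(\partial g(z)-s+cAx\big)\times\{z-Ax\}$$
and $Q(x,z,s):=(\nabla h(x),0,0)$. The linear part of $B$ is skew-adjoint, so $B$ is monotone, and $u^*$ is a zero of $B+Q$. If the operators $M_2^k$ vanish, we use instead the monotone operator
$$(x,s)\mapsto\{(a,b):(a,0,b)\in B(x,z,s)\text{ for some }z\}.$$
Condition \eqref{coco} follows from (A) and the Baillon--Haddad inequality \cite{bc}
$$L\ip{\nabla h(x)-\nabla h(x'),x-x'}\ge\|\nabla h(x)-\nabla h(x')\|^2.$$

Since $s^k-cz^k=y^{k+1}+c(z^{k+1}-z^k)$, the inclusions \eqref{of} and \eqref{og} bound the residual by a multiple of $\|x^{k+1}-x^k\|+\|z^{k+1}-z^k\|+\|Ax^{k+1}-z^{k+1}\|$. Eliminating $z^k$ and $z^{k+1}$ by means of \eqref{os} gives \eqref{resdelta}.
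\end{proof}

The next lemma collects two standard one-step estimates. It does not require the metrics to be monotone.

\begin{lemma}\label{step}
In Problem \ref{pb}, let $r^k:=W_k(u^k-u^{k+1})+Qu^{k+1}-Qu^k$. For $k\ge0$,
\begin{equation}\label{fejer}
\|u^{k+1}-u^*\|^2_{W_k}+\gamma\Delta_k\le\|u^k-u^*\|^2_{W_k}\quad\text{and}\quad\|r^k\|^2_{U_k}\le\Delta_k.
\end{equation}
For $k\ge1$,
\begin{equation}\label{diss}
\|r^k\|^2_{U_k}+\gamma\|r^k-r^{k-1}\|^2_{U_k}\le\|r^{k-1}\|^2_{U_k}\quad\text{and}\quad\Delta_k\le\|r^{k-1}\|^2_{U_k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $d^*:=Qu^k-Qu^*$. The monotonicity of $B$ and \eqref{coco} give
\begin{align*}
\|u^k-u^*\|^2_{W_k}-\|u^{k+1}-u^*\|^2_{W_k}-\Delta_k&\ge2\ip{d^*,u^{k+1}-u^*}\\
&\ge\frac{\|d^*\|^2_{U_k}}{1-\gamma}-2\|d^*\|_{U_k}\sqrt{\Delta_k}\ge-(1-\gamma)\Delta_k.
\end{align*}
Now let $p:=W_k(u^k-u^{k+1})$ and $d:=Qu^{k+1}-Qu^k$. Then $\|p\|^2_{U_k}=\Delta_k$, and \eqref{coco} yields
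$$\|r^k\|^2_{U_k}=\|p+d\|_{U_k}^2\le\Delta_k-\frac\gamma{1-\gamma}\|d\|^2_{U_k}.$$
For $k\ge1$ we have $r^{k-1}-Qu^k\in Bu^k$ and $p-Qu^k\in Bu^{k+1}$. Thus $\ip{p-r^{k-1},U_kp}\le0$, that is,
$$\Delta_k+\|p-r^{k-1}\|^2_{U_k}\le\|r^{k-1}\|^2_{U_k}.$$
It remains to add the last two inequalities and to use $\gamma\|a+d\|^2\le\|a\|^2+\frac\gamma{1-\gamma}\|d\|^2$.
\end{proof}

\subsection{Growth of the residual and the convergence rate}

By \eqref{diss}, the residual can grow only through the change of the norm. In finite dimensions this growth is bounded by a quotient of determinants, an argument familiar from online learning \cite{hak}. The following lemma replaces the dimension by the length of the path. We write $v\otimes v$ for the operator $\ip{v,\cdot}v$.

\begin{lemma}\label{path}
Let $U_0\preccurlyeq\dots\preccurlyeq U_m\preccurlyeq\kappa U_0$ be metrics and let $\sigma>0$. Suppose that $v_0,\dots,v_m$ satisfy
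$$\|v_{k+1}\|_{U_{k+1}}\le\|v_k\|_{U_{k+1}}\quad(0\le k<m),\qquad\sum_{k<m}\|v_{k+1}-v_k\|_{U_0}\le\sigma.$$
Then, for all integers $\ell\ge1$ and $n\ge2\kappa\ell$,
$$\|v_m\|^2_{U_m}\le D_n(U_m,U_0)\Big(\|v_0\|^2_{U_0}+\frac{2\sigma^2}{\ell^2}\Big).$$
\end{lemma}

\begin{proof}
We restrict all quadratic forms to $V:=\operatorname{span}\{v_0,\dots,v_m\}$ and use the inner product given by $U_0$, so that $U_0=\id$. Let $d_j:=v_{j+1}-v_j$ and $\eta:=2\sigma^2/\ell^2$.

Divide $[0,\sigma]$ into $\ell$ intervals of equal length. Group the indices $k$ according to the interval that contains $\sum_{j<k}\|d_j\|$, and let $I$ consist of the first index of each group. Set
$$Y:=Y_1+Y_2,\qquad Y_1:=2\sum_{i\in I}v_i\otimes v_i,\qquad Y_2:=\frac{2\sigma}{\ell}\sum_{d_j\ne0}\frac{d_j\otimes d_j}{\|d_j\|}.$$
Every $v_k$ equals $v_i+\sum_{j=i}^{k-1}d_j$ for some $i\in I$ with $\sum_{j=i}^{k-1}\|d_j\|\le\sigma/\ell$. The Cauchy--Schwarz inequality therefore gives $v_k\otimes v_k\preccurlyeq Y$. Hence $Y$ is invertible on $V$, and $\Gamma:=\eta Y^{-1}$ satisfies $\|v_k\|^2_\Gamma\le\eta$ for all $k$.

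The operator $Z:=(\id+\Gamma)^{-1}$ is dominated by both $\id$ and $Y/\eta$. We use the first bound on the range of $Y_1$ and the second on its kernel, and obtain
\begin{equation}\label{trace}
\tr Z\le\ell+\eta^{-1}\tr Y_2\le2\ell.
\end{equation}

Let $\theta_k:=\det(U_{k+1}+\Gamma)/\det(U_k+\Gamma)$. All eigenvalues of $U_{k+1}+\Gamma$ relative to $U_k+\Gamma$ are at least $1$. Thus $\theta_k\ge1$ and $U_{k+1}+\Gamma\preccurlyeq\theta_k(U_k+\Gamma)$, which gives
$$\|v_{k+1}\|^2_{U_{k+1}}+\eta\le\|v_k\|^2_{U_{k+1}+\Gamma}+\big(\eta-\|v_k\|^2_\Gamma\big)\le\theta_k\big(\|v_k\|^2_{U_k}+\eta\big).$$
It remains to show that $\prod_k\theta_k\le D_n(U_m,U_0)$.

Let $\eps_1\ge\eps_2\ge\dots\ge0$ be the eigenvalues of $S:=U_m-\id$. Let $z_j\in[0,1]$ be the diagonal entries of $Z$ in a corresponding orthonormal basis. By Hadamard's inequality,
$$\prod_{k<m}\theta_k=\det(\id+S^{1/2}ZS^{1/2})\le\prod_j(1+\eps_jz_j).$$
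This suffices if $\dim V\le n$. Otherwise, since $1+\eps_j\le\kappa$, we have
$$1+\eps_jz_j\le(1+\eps_j)e^{-\eps_n(1-z_j)/\kappa}\quad(j\le n),\qquad 1+\eps_jz_j\le e^{\eps_nz_j}\quad(j>n).$$
By \eqref{trace}, the exponents add up to at most $\eps_n(2\ell-n/\kappa)\le0$. The product is thus at most $\prod_{j\le n}(1+\eps_j)\le D_n(U_m,U_0)$.
\end{proof}

The residuals need not form a short path. However, \eqref{diss} implies that they do after a rescaling.

\begin{lemma}\label{growth}
Let $U_0\preccurlyeq\dots\preccurlyeq U_m\preccurlyeq\kappa U_0$ be metrics, let $\gamma\in(0,1)$, and suppose that
$$\|v_{k+1}\|^2_{U_{k+1}}+\gamma\|v_{k+1}-v_k\|^2_{U_{k+1}}\le\|v_k\|^2_{U_{k+1}}\quad(0\le k<m).$$
Then the numbers $E_k:=\|v_k\|^2_{U_k}$ satisfy
$$E_m\le D_n(U_m,U_0)\Big(E_0+\frac{32\kappa^3}{\gamma n^2}\sum_{k<m}E_k\Big)\quad\forall n\ge1.$$
\end{lemma}

\begin{proof}
We may assume that $m\ge1$ and $v_m\ne0$, so that no $v_k$ vanishes. For $n<2\kappa$ the claim follows from $E_m\le\kappa E_{m-1}$. Let $n\ge2\kappa$ and put
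$$q_k:=\frac{\|v_{k+1}\|_{U_{k+1}}}{\|v_k\|_{U_{k+1}}}\in(0,1],\qquad t_k:=q_k\cdots q_{m-1},\qquad t_m:=1,\qquad\tilde v_k:=t_kv_k.$$
Then $\|\tilde v_{k+1}\|_{U_{k+1}}=\|\tilde v_k\|_{U_{k+1}}$. In the norm of $U_{k+1}$, the vector $q_kv_k$ is the projection of $v_k$ onto a centered ball that contains $v_{k+1}$. Therefore
$$\|\tilde v_{k+1}-\tilde v_k\|^2_{U_0}\le t_{k+1}^2\|v_{k+1}-v_k\|^2_{U_{k+1}}\le\frac{t_{k+1}^2(1-q_k^2)}{\gamma}\|v_k\|^2_{U_{k+1}}\le\frac\kappa\gamma(t_{k+1}^2-t_k^2)E_k.$$
By the Cauchy--Schwarz inequality, the path $(\tilde v_k)$ has length at most $\sigma$, where $\sigma^2:=\frac\kappa\gamma\sum_{k<m}E_k$. We conclude by applying Lemma \ref{path} to it with $\ell:=\lfloor n/(2\kappa)\rfloor\ge n/(4\kappa)$.
\end{proof}

\begin{theorem}\label{upper}
\begin{itemize}
\item[(i)] In Problem \ref{pb}, let $(W_k)$ be decreasing and $\Lambda$-controlled. Then
$$\Delta_k\le\frac{34\lambda_1^4}{\gamma^2}\,\Theta_2(k)\,\|u^0-u^*\|^2_{W_0}\quad\forall k\ge1.$$
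\item[(ii)] In Algorithm \ref{alg}, assume (A) and let $(M^k)$ be decreasing and $\Lambda$-controlled. Then
$$\res(x^k,z^k,y^k)^2\le C\,\Theta_2(k)\,\|(x^0,z^0,y^0)-(x^*,z^*,y^*)\|^2\quad\forall k\ge3,$$
where $C$ depends only on $c$, $\alpha$ and upper bounds for $\lambda_1$, $L$, $\|A\|$ and $\|M^0\|$.
\end{itemize}
Along each fixed sequence of iterates, the left-hand sides are $o(\Theta_2(k))$.
\end{theorem}

\begin{proof}
(i) Let $S_k:=\sum_{j\ge\lfloor k/2\rfloor}\Delta_j$. Telescoping \eqref{fejer} shows that $S_k\le\gamma^{-1}\|u^0-u^*\|^2_{W_0}$ and $S_k\to0$. Put $E_j:=\|r^j\|^2_{U_j}\le\Delta_j$. There is an index $i$ with $\lfloor k/2\rfloor\le i\le k-1$ and $E_i\le2S_k/k$.

By \eqref{diss}, Lemma \ref{growth} applies to $r^i,\dots,r^{k-1}$ with $\kappa=\lambda_1$. In view of \eqref{inv}, we obtain for $n^2\le k$
$$\Delta_k\le\lambda_1E_{k-1}\le\lambda_1\Lambda_n\Big(\frac2k+\frac{32\lambda_1^3}{\gamma n^2}\Big)S_k\le\frac{34\lambda_1^4}{\gamma}\,\frac{\Lambda_n}{n^2}\,S_k.$$

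(ii) The metric $W_k$ of Lemma \ref{lift} lies between $\diag(M^{k+1},c^{-1}\id)$ and $\diag(M^k,c^{-1}\id)$. Hence $(W_k)$ is decreasing and $\Lambda$-controlled. Since $M_1^0\succcurlyeq\alpha\id$, the point $x^1$ is a Lipschitz function of $(x^0,z^0,y^0)$, with value $x^*$ at the saddle point. So $\|u^0-u^*\|_{W_0}$ is bounded by a multiple of the initial distance.

Replacing $n$ by $\max\{1,n-1\}$ in \eqref{theta} shows that $\Theta_2(k-1)\le\Theta_2(k-2)\le4\Theta_2(k)$ for $k\ge3$. The statement now follows from (i) and \eqref{resdelta}.
\end{proof}

\begin{remark}\label{routine}
Some cases are elementary. The best of the first $k$ residuals is always $o(1/\sqrt k)$, by \eqref{fejer}. Furthermore, $E_k\le D_1(W_{k-1},W_k)E_{k-1}$. Thus the last iterate also has this rate if the sums $\sum_{k/2\le j\le k}\|M^j-M^{j+1}\|$ are bounded. This happens when $\Lambda_\infty<+\infty$, and also when the metric is changed only at the iterations $k=2^j$.

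Theorem \ref{upper} needs no assumption of this kind. For instance, if $M^0\preccurlyeq(1+\eps)M^k$ for all $k$, with $0<\eps\le1$, the choice $n=\lfloor\min\{1/\eps,\sqrt k\}\rfloor$ bounds the residual by a multiple of $\eps+1/\sqrt k$.
\end{remark}

\section{Lower bounds for the ADMM algorithm on convex problems}\label{sec3}

All examples in this section come from the linear equation $Ax=0$. We take $\cH=\cG$ equal to $\R^n$ or $\ell^2$, $f=h=0$, $g$ the indicator function of $\{0\}$, $c=1$, $M_2^k=0$ and $z^0=0$. For self-adjoint $A$, Algorithm \ref{alg} reduces to $z^k=0$ and
\begin{equation}\label{lin}
M^k(x^{k+1}-x^k)=-Ay^{k+1},\qquad y^{k+1}-y^k=Ax^{k+1}.
\end{equation}
We call a run of \eqref{lin} \emph{admissible} if $A$ is diagonal with entries in $(0,1]$, if $\|x^0\|^2_{M^0}+\|y^0\|^2\le1$, and if
\begin{equation}\label{sandwich}
\diag(\lambda_1,\lambda_2,\dots)\succcurlyeq M^0\succcurlyeq M^1\succcurlyeq\dots\succcurlyeq\id.
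\end{equation}
Then (A) holds, $(M^k)$ is $\Lambda$-controlled, and the origin is the only saddle point. Since $\|x^k\|^2_{M^k}+\|y^k\|^2$ decreases, a run stays admissible when its first iterations are deleted.

\subsection{Decreasing metrics}\label{sec31}

For a fixed metric, \eqref{lin} describes weakly damped oscillators. Lowering the metric at an instant when $x=0$ raises a frequency and leaves the amplitude unchanged, much as in the pumping of a swing. Once a coordinate has been used up, we pass the oscillation on to the next one.

\begin{lemma}\label{cascade}
For every $\delta>0$ there is $C_\delta\ge1$ with the following property. Let $n,k\ge1$ and $\omega>0$ satisfy
\begin{equation}\label{small}
\frac{k\omega^2}{\Lambda_n}+\omega\sum_{j=1}^n\frac{j^{1+\delta}}{\sqrt{\Lambda_{j-1}}}\le\frac1{42C_\delta^2}.
\end{equation}
Then there are an admissible run on $\R^n$ and an index $k'\ge k$ such that
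$$\|Ax^{k'}\|\ge\frac\omega2,\qquad\|Ax^0\|^2+\|Ay^0\|^2\le\frac{\lambda_1C_\delta^2\omega^2}{\Lambda_n}.$$
If $\lambda_j=1$ for all $j>d$, where $d\ge1$, only the first $d$ coordinates are involved.
\end{lemma}

\begin{proof}
\emph{Change of variables.} Put $\Omega_k:=(A(M^k)^{-1}A)^{1/2}$ and $p:=Ax$. We call the eigenvalues of $\Omega_k$ frequencies. While $\Omega_k=\Omega$ is constant, \eqref{lin} says that the complex state $\chi:=y+\ii\Omega^{-1}p$ is multiplied in each iteration by the contraction $(\id+\ii\Omega)^{-1}$.

Increasing $\Omega^2$ with $(p,y)$ fixed does not increase $\|\chi\|$, and it leaves real states unchanged. All these operations are linear over $\R$. Consequently, if we repeatedly replace the state by an approximation, the final error is at most the sum of the errors made. From $|(1+\ii\nu)^{-1}-e^{-\ii\nu}|\le\nu^2/2$ we get
\begin{equation}\label{rot}
\big|(1+\ii\nu)^{-m}-e^{-\ii\nu t}\big|\le\tfrac12m\nu^2+\nu|t-m|\qquad(\nu>0,\ m\in\mathbb N,\ t\in\R).
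\end{equation}

\emph{A transfer.} Suppose that $\Omega$ is diagonal, that the unit vectors $e_j$ and $e_{j'}$ have the same frequency $\nu$, and that the state is $\pm e_j$. Let $N\ge1$ be an integer and $e_\pm:=(e_j\pm e_{j'})/\sqrt2$. Raise the frequency of $e_+$ to $(1+1/N)\nu$, perform $\lfloor N\pi/\nu\rfloor$ iterations, and then raise the frequency of $e_-$ to the same value.

By \eqref{rot} with $t=N\pi/\nu$, the components along $e_-$ and $e_+$ are multiplied approximately by $(-1)^N$ and $(-1)^{N+1}$. The new state is therefore $\pm e_{j'}$, up to an error of at most $(2\pi N+2)\nu\le9N\nu$. The matrix $\Omega$ is diagonal again, and both coordinates have the frequency $(1+1/N)\nu$.

\emph{The frequencies.} Let $N_j:=\lceil j^{1+\delta}\rceil$, $b_j:=1+1/N_j$ and $C_\delta:=\prod_{j\ge1}b_j^2<+\infty$. Put $J:=\{j\le n:\lambda_j\ge b_j^4\}$ and $\omega_0:=\omega$, and define
$$\omega_j:=\omega_{j-1}b_j/\sqrt{\lambda_j}\quad(j\in J),\qquad\omega_j:=\omega_{j-1}\quad(j\notin J).$$
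Then $\omega_j\le C_\delta\omega/\sqrt{\Lambda_j}$ for all $j$, and $b_j\omega_j\le\omega_{j-1}$ for $j\in J$.

\emph{The run.} We start with $\Omega_0=\diag(\omega_1,\dots,\omega_n)$ and the state $e^{\ii k\omega_n}e_j$, where $j=\max(J\cup\{1\})$. Note that $\omega_j=\omega_n$. After $k$ iterations the state is $e_j$, up to an error of at most $k\omega_n^2/2$.

We then go through $J$ in decreasing order. When we reach $j$, the approximate state is $\pm e_j$ and the frequency of $e_j$ is at most $b_j\omega_j$. We raise it to $\omega_{j-1}$. If there is a next element $j'<j$ of $J$, its frequency is still $\omega_{j'}=\omega_{j-1}$, and we carry out a transfer with $N=N_j$. Afterwards $e_{j'}$ has the frequency $b_j\omega_{j'}\le b_{j'}\omega_{j'}$, as required.

At the end the approximate state is a real unit vector of frequency $\omega$. A further $\lfloor\pi/(2\omega)\rfloor$ iterations multiply it by $-\ii$, up to an error of at most $2\omega$. Let $k'$ be the total number of iterations, and keep $\Omega$ equal to its final value $\bar\Omega$ from then on. By \eqref{small}, the total error is at most
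$$\frac{k\omega_n^2}2+9\sum_{j=1}^nN_j\omega_{j-1}+2\omega\le\frac12.$$
Hence $\|Ax^{k'}\|\ge\omega/2$.

The matrices $\Omega_k^2$ increase, and $\bar\Omega$ is diagonal with $j$-th entry at most $\min\{\sqrt{\lambda_j}\,\omega_j,2\omega\}$. Thus $A:=\bar\Omega$ and $M^k:=A\Omega_k^{-2}A$ define an admissible run with these frequencies. Finally,
$$\|Ax^0\|^2+\|Ay^0\|^2\le\lambda_1\big(\|p^0\|^2+\|\Omega_0y^0\|^2\big)=\lambda_1\omega_n^2,$$
which gives the second estimate.
\end{proof}

\begin{theorem}\label{lower}
Let $q>4$. There is $\beta>0$, depending only on $q$ and an upper bound for $\lambda_1$, such that the following statements hold.
\begin{itemize}
\item[(i)] For every $k\ge1$, some finite dimensional admissible run satisfies $\|Ax^k-z^k\|^2\ge\beta\,\Theta_q(k)$.
\item[(ii)] For every positive sequence $\tau_k\to0$, some admissible run on $\ell^2$ satisfies $\|Ax^k-z^k\|^2\ge\tau_k\Theta_q(k)$ for infinitely many $k$.
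\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $q=4+4\delta$. Let $n:=\lfloor k^{1/q}\rfloor$ and $\omega:=\eps\sqrt{\Theta_q(k)}$. We have $k\le(2n)^q$ and $\lambda_1\Lambda_{j-1}\ge\Lambda_j\ge j^q\Theta_q(k)$ for $j\le n$. The left-hand side of \eqref{small} is thus at most
$$2^q\eps^2+\eps\sqrt{\lambda_1}\sum_{j\ge1}j^{-1-\delta}.$$
For small $\eps$ we may apply Lemma \ref{cascade} and delete the first $k'-k$ iterations. This proves (i) with $\beta=\eps^2/4$.

(ii) We form a direct sum of finite dimensional runs on consecutive blocks of coordinates. Suppose that the first $i-1$ blocks occupy $m$ coordinates. Choose $k_i>k_{i-1}$ with $\tau_{k_i}\le4^{-i}\beta/\Lambda_m$. The partial products of the shifted sequence $(\lambda_{m+j})_{j\ge1}$ are at least $\Lambda_n/\Lambda_m$. By (i), there is a run for this sequence with $\|Ax^{k_i}\|^2\ge\beta\Theta_q(k_i)/\Lambda_m$. We multiply its iterates by $2^{-i}$ and take it as the $i$-th block. The direct sum is admissible and has the required property at every $k_i$.
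\end{proof}

To compare the two theorems, let $\rho_k$ be the supremum of $\|Ax^k-z^k\|^2$ over all runs of Algorithm \ref{alg} on problems \eqref{prim} with the following normalization: $c=1$, $L\le1$, $\|A\|\le1$, $M_2^k=0$, the metrics satisfy \eqref{sandwich}, and the starting point is within distance $1$ of a saddle point. Then
\begin{equation}\label{two}
\beta\,\Theta_q(k)\le\rho_k\le C\,\Theta_2(k)\qquad(k\ge3,\ q>4).
\end{equation}
The same holds for the squared KKT residual.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] If $\cH=\R^d$ and $\lambda_1=\dots=\lambda_d=\kappa>1$, then $\rho_k$ equals $\min\{1,\kappa^d/k\}$ for all $k\ge3$, up to factors depending only on $\kappa$.
\item[(ii)] We have $\beta\Lambda_\infty\le\liminf k\rho_k\le\limsup k\rho_k\le4C\Lambda_\infty$. If $\Lambda_\infty=+\infty$, then $\sqrt k\,\|Ax^k-z^k\|$ is unbounded along a single admissible run.
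\item[(iii)] We have $\rho_k=k^{-1+o(1)}$ if and only if $\Lambda_n=n^{o(1)}$.
\item[(iv)] If $\inf_n\Lambda_n/n^a>0$ for some $a>4$, then $\inf_k\rho_k>0$. Moreover, for every positive sequence $\tau_k\to0$, some admissible run has $\|Ax^k-z^k\|\ge\tau_k$ infinitely often.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{theta}, we have $\Theta_2(k)\le\lambda_1$ and
\begin{equation}\label{el}
k\Theta_2(k)\le4\Lambda_{\lfloor\sqrt k\rfloor},\qquad k\Theta_q(k)\ge\min\{k/m^q,\Lambda_m\}\quad\forall m\ge1.
\end{equation}
For (i), set $\lambda_j=1$ for $j>d$, so that the runs of Lemma \ref{cascade} fit into $\R^d$. The quotient $\Lambda_n/n^5$ is bounded below in terms of $\kappa$ for $n\le d$, and it is at least $\kappa^d/k$ for $d<n\le k^{1/5}$. So (i) follows from \eqref{two} and \eqref{el}.

The inequalities in (ii) follow from \eqref{two} and \eqref{el} as well. The last claim in (ii) is Theorem \ref{lower}(ii) with $\tau_k=(k\Theta_q(k))^{-1/2}$.

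Sufficiency in (iii) is clear from \eqref{el}. Conversely, if $\Lambda_m\ge m^a$ for some $a>0$ and infinitely many $m$, then $k\rho_k\ge\beta m^a$ for $k=\lceil m^{q+a}\rceil$. Statement (iv) is Theorem \ref{lower} with $q=a$.
\end{proof}

\begin{remark}
Statement (iv) applies to $\lambda_j=(1+\frac1{j+m})^5$. For each $p>1$, the Schatten $p$-norm of $\diag(\lambda_j)-\id$ tends to zero as $m\to+\infty$. Hence an arbitrarily small decrease of the metric, measured for instance in the Hilbert--Schmidt norm, can destroy any prescribed last-iterate rate. These runs satisfy the hypotheses of both the ergodic theorem and the weak convergence theorem of \cite{bbc}.
\end{remark}

\subsection{Increasing metrics}\label{sec32}

Rules that only ever reduce step sizes produce increasing metrics. Passing to adjoints turns the growth of the residual into growth of the iterates. Part (i) below is a simple consequence of \cite{cv1}, and part (ii) shows that it is sharp.

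\begin{theorem}\label{incr}
\begin{itemize}
\item[(i)] Assume (A), and let $(M^k)$ be increasing and $\Lambda$-controlled, with $\Lambda_\infty<+\infty$. Then the iterates of Algorithm \ref{alg} converge weakly to a saddle point. In the notation of Lemma \ref{lift}, $\|u^k-u^*\|^2_{W_k}\le\Lambda_\infty\|u^0-u^*\|^2_{W_0}$.
\item[(ii)] Consider runs of \eqref{lin} with $\|A\|\le1$ and $\id\preccurlyeq M^0\preccurlyeq M^1\preccurlyeq\dots\preccurlyeq\diag(\lambda_j)$. On $\R^n$, the quantity $\|x^k\|^2+\|y^k\|^2$ can grow by a factor of at least $\beta\Lambda_n/\lambda_1$, where $\beta>0$ is an absolute constant. If $\Lambda_\infty=+\infty$, some run on $\ell^2$ is unbounded.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The Fredholm determinants $\theta_k:=\det(W_k^{-1}W_{k+1})$ satisfy $W_{k+1}\preccurlyeq\theta_kW_k$ and $\prod_k\theta_k\le\Lambda_\infty$. So the metrics $\tilde W_k:=W_k/(\theta_0\cdots\theta_{k-1})$ decrease and dominate $W_0/\Lambda_\infty$. By \eqref{fejer},
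$$\|u^{k+1}-u^*\|^2_{\tilde W_{k+1}}+\gamma\Delta_k/\Lambda_\infty\le\|u^k-u^*\|^2_{\tilde W_k}.$$
This gives the stated bound and $\Delta_k\to0$. By \eqref{resdelta}, the KKT residual tends to zero. The KKT operator is maximally monotone, so every weak cluster point of the iterates is a saddle point.

We now use the variable metric Opial lemma \cite[Theorem 3.3]{cv1}. For decreasing, uniformly positive metrics, it states that a sequence converges weakly if its distance to each point of a set decreases and its weak cluster points lie in that set. Thus $(u^k)$ converges weakly. Since $z^k-Ax^k\to0$ and $y^k=s^k-cAx^{k+1}$, so does $(x^k,z^k,y^k)$.

(ii) Apply Lemma \ref{cascade} with $\delta=k=1$ and small $\omega$. Put $w^j:=(x^j,y^j)$, $T(x,y):=(Ay,-Ax)$ and $V_j:=\diag((M^j)^{-1},\id)$. Then \eqref{lin} reads $w^{j+1}=(\id+V_jT)^{-1}w^j$. It follows that $Tw^{k'}=\Psi Tw^0$, where
$$\Psi:=(\id+TV_{k'-1})^{-1}\cdots(\id+TV_0)^{-1}.$$
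The lemma gives $\|\Psi\|^2\ge\Lambda_n/(4\lambda_1C_1^2)$. The adjoint
$$\Psi^*=(\id-V_0T)^{-1}\cdots(\id-V_{k'-1}T)^{-1}$$
has the same norm. It represents $k'$ iterations of \eqref{lin} for the operator $-A$ and the increasing metrics $M^{k'-1},\dots,M^0$. This proves the first claim.

If $\Lambda_\infty=+\infty$, we split the coordinates into consecutive blocks so long that the $i$-th one admits the growth factor $16^i$. We start the $i$-th block from a suitable vector of norm $2^{-i}$ and keep its metric constant after its last update. The direct sum of these runs is unbounded.
\end{proof}

\section{Optimality of the rate for monotone inclusions}\label{sec4}

A transfer in Lemma \ref{cascade} takes many periods, which accounts for the restriction $q>4$. We now use a skew-adjoint operator with continuous spectrum, for which the velocity keeps turning into new directions on its own.

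Fix $\delta\in(0,\frac13)$. Let $\varrho(\xi):=|\xi|^{\delta-1}-1$ for $0<|\xi|\le1$, extended by zero, and let $b:=\sqrt\varrho$. On the real Hilbert space $\cK:=\R\times\R\times L^2([-1,1];\mathbb C)$ define
$$T(p,s,\phi):=\big(-s-\ip{b,\phi},\ p,\ pb+\ii\xi\phi\big),\qquad P_\omega:=\diag(\omega^2,1,\id)\quad(\omega>0).$$
The operator $T$ is bounded and skew-adjoint. The vectors $e:=(1,0,0)$ and $w_0:=(0,1,0)$ satisfy $Tw_0=-e$ and $P_\omega Te=Te$.

We first need a local energy estimate. Its proof follows Kato's method of smooth perturbations \cite{kato}.

\begin{lemma}\label{smooth}
There are $C\ge1$ and $\omega_*\in(0,1]$, depending only on $\delta$, with the following property. Let $0<\nu\le\omega_*$, and let $\omega$ be a positive continuous function on $[t_0,t_1]$ with $\nu^2\le\omega^2\le\nu^2(1+\nu^\delta/C)$. Then every solution of $\dot\psi=TP_{\omega(t)}\psi$ satisfies
$$\int_{t_0}^{t_1}\ip{e,\psi(t)}^2dt\le C\nu^{-3-\delta}\|\psi(t_0)\|^2_{P_\nu}.$$
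\end{lemma}

\begin{proof}
Let $G(t):=\exp(tTP_\nu)$. Eliminating the last two components from the differential equation shows that $\ip{e,G(t)e}$ has the Laplace transform
$$m(\zeta)=\frac1{\zeta+\nu^2F(\zeta)},\qquad F(\zeta):=\frac1\zeta+\int\frac{\varrho(\xi)}{\zeta-\ii\xi}\,d\xi\qquad(\re\zeta>0).$$
We have
$$\zeta F(\zeta)=1+\int\varrho(\xi)\,d\xi+\int\frac{\ii\xi\varrho(\xi)}{\zeta-\ii\xi}\,d\xi.$$
The function $\xi\varrho(\xi)$ is H\"older continuous with compact support. Subtracting its value at $\im\zeta$ on the interval $|\xi-\im\zeta|\le1$ shows that the last integral is bounded. So $|\zeta F(\zeta)|\le K$ for some $K\ge1$.

Let $r:=\sqrt{2K}\,\nu$. If $|\zeta|\ge r$, then $|m(\zeta)|\le2/|\zeta|$. If $|\zeta|\le r$, we keep only the part $|\xi-\im\zeta|\le\re\zeta$ of the Poisson integral and find
$$|m(\zeta)|^{-1}\ge\nu^2\re F(\zeta)\ge\frac\pi2\nu^2\varrho(2r).$$
Hence there is $K'\ge1$ such that, for all sufficiently small $\nu$,
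\begin{equation}\label{mbound}
(|\zeta|+\nu)\,|m(\zeta)|\le K'\nu^{-\delta}\qquad(\re\zeta>0).
\end{equation}

The operators $G(t)$ are isometries for $\|\cdot\|_{P_\nu}$, and $e/\nu$ is a unit vector for this norm. The Poisson integral of its spectral measure is $\pi^{-1}\re m$. This measure therefore has a density bounded by $\pi^{-1}K'\nu^{-1-\delta}$. By Plancherel's theorem, $p_0(t):=\ip{e,G(t-t_0)\psi(t_0)}$ satisfies
$$\nu^2\int_\R p_0(t)^2dt\le2K'\nu^{-1-\delta}\|\psi(t_0)\|^2_{P_\nu}.$$
For $p:=\ip{e,\psi}$, Duhamel's formula gives
$$p(t)=p_0(t)+\int_{t_0}^t\ip{e,G(t-s)Te}\,(\omega(s)^2-\nu^2)\,p(s)\,ds.$$
The kernel $\ip{e,G(t)Te}$ has the Laplace transform $\nu^{-2}(\zeta m(\zeta)-1)$. By \eqref{mbound}, convolution with it has norm at most $2K'\nu^{-2-\delta}$ on $L^2(t_0,t_1)$. With $C:=8K'$ we obtain $\|p\|_{L^2}\le2\|p_0\|_{L^2}$, and the claim follows.
\end{proof}

\begin{theorem}\label{opt}
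Let $\lambda_1>1$ and $q>2$. There is $\beta>0$, depending only on $q$ and $\lambda_1$, with the following property. For every $k\ge1$ there is an instance of Problem \ref{pb} with $Q=0$, $B$ bounded, linear and skew-adjoint, $u^*=0$ and decreasing $\Lambda$-controlled metrics, such that
$$\|u^0\|_{W_0}\le1\qquad\text{and}\qquad\Delta_k\ge\beta\,\Theta_q(k).$$
\end{theorem}

\begin{proof}
Choose $\delta$ with $1-3\delta=2/q$, and let $B:=T$. The number $\eps\in(0,\omega_*]$ below will be small in terms of $q$ and $\lambda_1$. Put
$$N:=\lfloor k^{1/q}\rfloor,\qquad\omega_-:=\eps N^{-q/2},\qquad\omega_+:=\eps\sqrt{\Theta_q(k)/\lambda_1}.$$
Since $\lambda_1N^{-q}\le\Theta_q(k)\le\lambda_1$, we have $\omega_-\le\omega_+\le\eps$. Let $\omega(t)=\omega_-$ on $[0,k]$. Afterwards let $\dot\omega=\omega^{3-\delta}$ until the time $t_+$ at which $\omega_+$ is reached, and let $\omega=\omega_+$ from then on.

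\emph{The metrics.} Let $\Phi$ be the invertible solution of $\dot\Phi=-\Phi P_{\omega(t)}T$ with $\Phi(0)=\id$, and define
$$U(t):=\Phi(t)P_{\omega(t)}\Phi(t)^*,\qquad W(t):=U(t)^{-1}.$$
Both $\Phi^*T\Phi$ and the constant $T$ solve $\dot X=TP_\omega X-XP_\omega T$ with $X(0)=T$. Hence $\Phi^*T\Phi=T$. Differentiating $U$ and using this identity, we find
\begin{equation}\label{frame}
\dot U=2\omega\dot\omega\;\Phi e\otimes\Phi e\succcurlyeq0,\qquad\dot\Phi=-UT\Phi.
\end{equation}
We take the decreasing metrics $W_j:=W(j+1)$ and the starting point $u^0:=w_0$.

\emph{The metrics are $\Lambda$-controlled.} For $\phi\in\cK$ we have $\|\phi\|^2_U\ge\omega^2\ip{\Phi e,\phi}^2$. As $\dot U$ has rank at most one, it follows that $\frac d{dt}\log\det_V(U(t),U(0))\le2\dot\omega/\omega$ for every finite dimensional $V$. Thus
\begin{equation}\label{d1}
D_n(U(t_+),U(t))\le\omega_+^2/\omega(t)^2\qquad(t\le t_+).
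\end{equation}

Next, $\psi:=\Phi^*\phi$ solves $\dot\psi=TP_\omega\psi$. The function $E(t):=\|\phi\|^2_{U(t)}=\|\psi(t)\|^2_{P_{\omega(t)}}$ satisfies $\dot E=2\omega\dot\omega\ip{e,\psi}^2$. Cut $[k,t_+]$ into successive maximal intervals on which Lemma \ref{smooth} applies, with $\nu$ the value of $\omega$ at the left endpoint. On such an interval $2\omega\dot\omega\le8\nu^{4-\delta}$, so $E$ grows by a factor of at most $1+8C\nu^{1-2\delta}$.

For each $s\le1$, the number of intervals with $s/2<\nu\le s$ is $O(s^{-\delta})$. Summing over dyadic ranges of $\nu$ gives $E(t)\le\exp(C'\omega(t)^{1-3\delta})E(0)$, where $C'$ depends only on $q$. Consequently,
\begin{equation}\label{d2}
D_n(U(t),U(0))\le\exp\big(C'n\,\omega(t)^{2/q}\big).
\end{equation}
For $n\le N$, choose $t\le t_+$ with $\omega(t)=\min\{\omega_+,\eps n^{-q/2}\}$. Multiplying \eqref{d1} and \eqref{d2} yields
$$D_n(U(t_+),U(0))\le e^{C'\eps^{2/q}}\max\Big\{1,\frac{n^q\Theta_q(k)}{\lambda_1}\Big\}\le e^{C'\eps^{2/q}}\frac{\Lambda_n}{\lambda_1}\le\Lambda_n$$
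for small $\eps$. For $n>N$, \eqref{d1} with $t=0$ gives the bound $\omega_+^2/\omega_-^2\le\Lambda_N\le\Lambda_n$.

\emph{The iterates follow a continuous trajectory.} By \eqref{frame}, $w(t):=\Phi(t)w_0$ solves $\dot w=-UTw$. From the definition of $\Phi$ we get $\dot w=\omega^2\Phi e$ and $\ddot w=2\omega\dot\omega\,\Phi e-\omega^2\Phi Te$. With $a:=\|Te\|$, it follows that
$$\|w\|_{W(t)}=1,\qquad\|\dot w\|_{W(t)}=\omega,\qquad\|T\dot w\|_{U(t)}=a\omega^2,\qquad\|\ddot w\|_{W(t)}\le2\dot\omega+a\omega^2.$$
In particular $\|u^0\|_{W_0}\le1$. The iteration \eqref{fb} reads $(\id+U(j+1)T)u^{j+1}=u^j$, whereas
$$(\id+U(j+1)T)\,w(j+1)=w(j)-\int_j^{j+1}(t-j)\,\ddot w(t)\,dt.$$
The operator $(\id+UT)^{-1}$ is nonexpansive for $\|\cdot\|_W$, and $W(t)$ decreases. For $k':=\lceil t_+\rceil+1$ we therefore have
$$\|u^{k'}-w(k')\|_{W(k')}\le\int_0^{k'}(2\dot\omega+a\omega^2)\,dt\le2\eps+a\Big(2^q\eps^2+\frac{\eps^\delta}\delta+2\eps^2\Big)\le\frac1{2a}$$
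for small $\eps$.

\emph{The last step is long.} With all functions evaluated at $t=k'$,
$$\omega_+\sqrt{\Delta_{k'-1}}\ge\ip{W(u^{k'}-u^{k'-1}),\dot w}=-\ip{Tu^{k'},\dot w}=\omega_+^2+\ip{u^{k'}-w,T\dot w}\ge\frac{\omega_+^2}2.$$
So $\Delta_{k'-1}\ge\omega_+^2/4$. We delete the first $k'-1-k$ iterations, which preserves the bound on the starting point by \eqref{fejer}. The theorem follows with $\beta=\eps^2/(4\lambda_1)$.
\end{proof}

\begin{corollary}\label{exact}
Fix $\gamma$ and a sequence $(\lambda_j)$ with $\lambda_1>1$. Let $\bar\rho_k$ be the supremum of $\Delta_k$ over all instances of Problem \ref{pb} with decreasing $\Lambda$-controlled metrics and $\|u^0-u^*\|_{W_0}\le1$. Then
$$\bar\rho_k=k^{o(1)}\min_{1\le n\le\sqrt k}\frac{\Lambda_n}{n^2}\qquad(k\to+\infty).$$
For $\lambda_j=(1+1/j)^a$, one has $\bar\rho_k=k^{-1+a/2+o(1)}$ if $0<a\le2$, and $\inf_k\bar\rho_k>0$ if $a>2$.
\end{corollary}

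\begin{proof}
Theorems \ref{upper} and \ref{opt} give $\beta\Theta_q(k)\le\bar\rho_k\le C\Theta_2(k)$ for every $q>2$. By \eqref{theta}, $\Theta_q(k)\ge k^{-(q-2)/q}\Theta_2(k)$, and $q$ may be arbitrarily close to $2$. In the example, $\Lambda_n=(n+1)^a$, and for $a>2$ we take $q=a$.
\end{proof}

\begin{remark}
Like the convergence proof in \cite{bbc}, the proof of Theorem \ref{upper}(ii) uses only the monotonicity of $\partial f$ and $\partial g$ and the cocoercivity of $\nabla h$. It therefore applies to the extension of Algorithm \ref{alg} to monotone operators in \cite{bcs}. For $A=0$, that extension contains the iteration of Theorem \ref{opt}, which a linear change of variables normalizes to $\id\preccurlyeq W_j\preccurlyeq\lambda_1\id$.

So no argument based on these properties alone can improve the exponent in Theorem \ref{upper}. Whether the convex structure of \eqref{prim} allows an improvement, within the range left by \eqref{two}, remains open.
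\end{remark}

\begin{thebibliography}{99}
\bibitem{bbc} S. Banert, R.I. Bo\c t, E.R. Csetnek, \emph{Fixing and extending some recent results on the ADMM algorithm}, arXiv:1612.05057; Numer. Algorithms 86, 2021.
\bibitem{bc} H.H. Bauschke, P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{bcs} R.I. Bo\c t, E.R. Csetnek, \emph{ADMM for monotone operators: convergence analysis and rates}, Adv. Comput. Math. 45, 2019.
\bibitem{bs} K. Bredies, H. Sun, \emph{A proximal point analysis of the preconditioned alternating direction method of multipliers}, J. Optim. Theory Appl. 173, 2017.
\bibitem{bl} H. Br\'ezis, P.-L. Lions, \emph{Produits infinis de r\'esolvantes}, Israel J. Math. 29, 1978.
\bibitem{csyzz} K. Chen, D. Sun, Y. Yuan, G. Zhang, X. Zhao, \emph{ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound}, arXiv:2608.16610, 2026.
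\bibitem{cv1} P.L. Combettes, B.C. V\~u, \emph{Variable metric quasi-Fej\'er monotonicity}, Nonlinear Anal. 78, 2013.
\bibitem{cv2} P.L. Combettes, B.C. V\~u, \emph{Variable metric forward-backward splitting with applications to monotone inclusions in duality}, Optimization 63, 2014.
\bibitem{condat} L. Condat, \emph{A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms}, J. Optim. Theory Appl. 158, 2013.
\bibitem{davis} D. Davis, \emph{Convergence rate analysis of primal-dual splitting schemes}, SIAM J. Optim. 25, 2015.
\bibitem{dy} D. Davis, W. Yin, \emph{Convergence rate analysis of several splitting schemes}, arXiv:1406.4834, 2014.
\bibitem{gam} M.L.N. Gon\c calves, M.M. Alves, J.G. Melo, \emph{Pointwise and ergodic convergence rates of a variable metric proximal alternating direction method of multipliers}, J. Optim. Theory Appl. 177, 2018.
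\bibitem{gy} G. Gu, J. Yang, \emph{Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems}, SIAM J. Optim. 30, 2020.
\bibitem{hak} E. Hazan, A. Agarwal, S. Kale, \emph{Logarithmic regret algorithms for online convex optimization}, Mach. Learn. 69, 2007.
\bibitem{hy} B. He, X. Yuan, \emph{On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers}, Numer. Math. 130, 2015.
\bibitem{kato} T. Kato, \emph{Wave operators and similarity for some non-selfadjoint operators}, Math. Ann. 162, 1966.
\bibitem{st} R. Shefi, M. Teboulle, \emph{Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization}, SIAM J. Optim. 24, 2014.
\bibitem{simon} B. Simon, \emph{Trace Ideals and Their Applications}, 2nd ed., American Mathematical Society, 2005.
\bibitem{syzz} D. Sun, Y. Yuan, G. Zhang, X. Zhao, \emph{Accelerating preconditioned ADMM via degenerate proximal point mappings}, SIAM J. Optim. 35, 2025.
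\end{thebibliography}

\end{document}
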